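\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{Local simplifications of all isotropic Gaussian random fields\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth Gaussian random field on $\R^d$ has $N=\binom{d+n}{n}$ correlated Taylor coefficients of order at most $n$ at a point. For the square exponential covariance function, Bjorkmo and Marsh showed that these can be generated order by order from independent random numbers, without inverting their covariance matrix. We remove the restriction on the form of the covariance function. For every isotropic covariance function, and for a larger class that also contains the separable ones, we give an exact, order-by-order change of variables that makes the coefficients independent. It can be applied and inverted in $O(N\log^2N)$ arithmetic operations, uniformly in $d$ and $n$, and in $O(N)$ operations when $d\ge n^2$. Sampling, conditional sampling and evaluation of the likelihood therefore have nearly optimal cost. We also prove that a change of variables within each order is needed: the Cartesian coefficients of a non-degenerate stationary field decouple at two consecutive orders $n-1$ and $n$ only if the covariance function is separable to order $2n$. We apply the method to random landscapes, to model selection, and to data at several points.
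\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a stationary Gaussian random field (GRF) with mean zero and covariance function
\begin{equation}
\langle f(x_1)f(x_2)\rangle=C(x_1-x_2).
\end{equation}
Near a point $x_\star$, the field is described by its $N=\binom{d+n}{n}$ derivatives of order at most $n$, which we call its Taylor coefficients. Two tasks arise in practice: \emph{i)} drawing these coefficients, possibly with the lowest orders prescribed; \emph{ii)} evaluating their probability density, in order to infer $C$ from data. Both involve an $N\times N$ covariance matrix, and $N$ is large as soon as $d$ or $n$ is.

Bjorkmo and Marsh \cite{BM}, following an observation in \cite{BM2}, simplified both tasks for $C(x)=e^{-|x|^2/2L^2}$. They proved that the coefficients of each order are independent once the lower orders are given. They noted that they knew of no extension to other covariance functions, even to sums of Gaussians. Their method also uses matrices that shift the conditional means, and for fixed $d$ these have $\Theta(N^2)$ non-zero entries.

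The same conditional independence is now known for separable covariance functions, $C(x)=\prod_iC_i(x_i)$. Barthelm\'e, Amblard, Tremblay and Usevich \cite[\S8.3.5]{BATU} deduced it from a theorem of Helton, Lasserre and Putinar \cite{HLP}; see also \cite{DD}. In that case the cost can be reduced by standard tensor product methods (cf.~\cite{HS}). However, for $d\ge2$ the Gaussian is the only non-constant covariance function that is both separable and isotropic. Sums of Gaussians, Mat\'ern and rational quadratic kernels, and random waves are all left out. For such fields there are explicit calculations at low orders (e.g.~\cite{BBKS,MVY}), and there is the classical orthogonal basis made of spherical harmonics and radial polynomials \cite{DX}. We know of no earlier nearly linear algorithm for passing between this basis and the Taylor coefficients in general $d$ and $n$.

In this paper we solve both tasks for every isotropic covariance function that is smooth enough for the coefficients to exist. The cost is
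\begin{equation}\label{eq:cost}
O\big(N\min\{\log^2N,\;1+n^2/d\}\big)
\end{equation}
arithmetic operations, with an absolute implied constant (Theorem~\ref{thm:main}). This includes all the work that depends on $C$, starting from its $n+1$ radial Taylor coefficients. Since there are $N$ numbers to produce, the bound is optimal up to the factor $\log^2N$, and optimal when $d\ge n^2$. The theorem also covers products of isotropic covariance functions in separate groups of variables, and a class of directional spectra.

The main step is to split the change of variables into $d$ sweeps, one for each coordinate. Each sweep consists of one-variable problems, for which fast algorithms are known \cite{DHR,BSS}. Separation of variables is used in a similar way in the fast Fourier transform on the two-sphere \cite{DH}. Here the sweeps are arranged so that their total cost contains no factor of $d$, which matters in applications with many fields.

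We then determine exactly when the theorem of \cite{BM} holds in its original form (Theorem~\ref{thm:rigid}). Product measures were characterised in \cite{HLP} by a pattern of zeros throughout the inverse moment matrix. We show that for a real field two diagonal blocks are enough: conditional independence at orders $n-1$ and $n$ forces it at every lower order, and forces $C$ to be separable to order $2n$.

Section~\ref{sec:method} introduces the method through an example and then proves it for all $d$ and $n$. Section~\ref{sec:rigid} contains the characterisation, \S\ref{sec:apps} the applications, and \S\ref{sec:concl} our conclusions.

\section{A method for general isotropic covariance functions}\label{sec:method}

We begin by restating the problem in terms of polynomials. Throughout, $n\ge1$ and $C$ is $2n$ times continuously differentiable, which is the condition for $f$ to have $n$ mean-square derivatives. We rescale $f$ so that $C(0)=1$. By Bochner's theorem,
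\begin{equation}
C(x)=\int e^{ik\cdot x}\,d\mu(k),
\end{equation}
where the probability measure $\mu$ is invariant under $k\mapsto-k$ and has finite moments up to order $2n$.

For a multi-index $\alpha\in\mathbb{N}_0^d$ of order $|\alpha|\le n$, put $y_\alpha=(-1)^{\lfloor|\alpha|/2\rfloor}\partial^\alpha f(x_\star)$. The covariance of $\partial^\alpha f$ and $\partial^\beta f$ is $i^{|\alpha|-|\beta|}\int k^{\alpha+\beta}d\mu$, and the odd moments of $\mu$ vanish. Hence
\begin{equation}
\Sigma_{\alpha\beta}:=\langle y_\alpha y_\beta\rangle=\int k^{\alpha+\beta}\,d\mu(k).
\end{equation}
Define a linear map $Y$ on polynomials of degree at most $n$ by $Y(k^\alpha)=y_\alpha$. Then
\begin{equation}\label{eq:isometry}
\langle Y(p)\,Y(q)\rangle=\int pq\,d\mu ,
\end{equation}
so orthogonal polynomials give independent Gaussian variables.

\subsection{Motivational example}

Take $d=2$ and $C(x)=\frac12\big(e^{-|x|^2/2}+e^{-|x|^2}\big)$. With subscripts denoting derivatives,
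\begin{equation}
\mathrm{Cov}[f_{11},f_{22}\,|\,f]=\tfrac52-\big(\tfrac32\big)^2=\tfrac14 ,
\end{equation}
so the Cartesian coefficients already fail to decouple at second order.

Now write $t=k_1^2+k_2^2$ and $z=k_2^2/t$. These variables are independent under $\mu$. The moments $\E t^j$ for $j=0,\dots,4$ are $1,3,20,216,3264$. The variable $z$ has the arcsine law, whose first monic orthogonal polynomials are $1$, $z-\frac12$ and $z^2-z+\frac18$. Multiplying these by $1$, $t$ and $t^2$ gives polynomials in $k$:
\begin{equation}
1,\qquad \tfrac12(k_2^2-k_1^2),\qquad \tfrac18(k_1^4-6k_1^2k_2^2+k_2^4).
\end{equation}
They remain mutually orthogonal when multiplied by polynomials in $t$, so what is left is an orthogonalisation in $t$ alone. For the six coefficients with $n\le4$ and even $\alpha_1,\alpha_2$, we obtain the following independent variables:
\begin{equation}
\renewcommand{\arraystretch}{1.3}
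\begin{array}{c|l|c}
\text{order}&\text{variable}&\text{variance}\\ \hline
0&f&1\\ \hline
2&\Delta f+3f&11\\
2&\frac12(f_{11}-f_{22})&5/2\\ \hline
4&\Delta^2f+\frac{156}{11}\Delta f+\frac{248}{11}f&7168/11\\
4&\frac12(f_{1111}-f_{2222})+\frac{27}{5}(f_{11}-f_{22})&582/5\\
4&\frac18(f_{1111}-6f_{1122}+f_{2222})&51/2
\end{array}
\end{equation}
These can be drawn and solved for the derivatives one order at a time. The calculation needed only one-variable orthogonalisations, first in $z$ and then in $t$.

\subsection{All orders proof}\label{sec:proof}

\subsubsection*{Additional notation and statement}

We call a covariance function on $\R^d$ \emph{polar} if $\mu$ is the law of $k=\sqrt t\,\theta_d$, where
\begin{equation}\label{eq:polar}
\theta_1=\sigma_1,\qquad
\theta_r=\big(\sqrt{1-z_r}\;\theta_{r-1},\ \sigma_r\sqrt{z_r}\,\big)\in\R^r\quad(2\le r\le d).
\end{equation}
Here $t\ge0$, the variables $z_r\in[0,1)$ and the fair signs $\sigma_r$ are all independent. The laws of $t$ and of the $z_r$ are otherwise arbitrary. The \emph{data} of a polar covariance function are the moments $s_j=\E t^j$ and $\E z_r^j$ for $j\le n$.

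Every isotropic covariance function is polar. Indeed, $\theta_d$ is uniform on the sphere when $z_r\sim\mathrm{Beta}(\frac12,\frac{r-1}2)$. If $C(x)=\sum_{j\le n}c_j|x|^{2j}+o(|x|^{2n})$, the data are
\begin{equation}\label{eq:data}
s_j=(-\Delta)^jC(0)=(-4)^j\,j!\,(d/2)_j\,c_j,\qquad \E z_r^j=\frac{(1/2)_j}{(r/2)_j},
\end{equation}
where $(a)_j=a(a+1)\cdots(a+j-1)$. Every covariance function on the line is polar. So is every planar one whose spectral density is a function of the radius times a function of the angle, symmetric in both axes.

We count exact operations $+,-,\times,\div$ and tests for zero on real numbers. Constants such as those of the fast Fourier transform are available. The addressing of entries, which does not depend on the data, is not counted.

\begin{theorem}\label{thm:main}
Divide the $d$ coordinates into any number of groups, and let $C$ be a product of polar covariance functions, one for each group. In particular, $C$ may be any isotropic covariance function of class $C^{2n}$. Then there are a matrix $U$ and numbers $D_\alpha\ge0$ such that
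\begin{equation}
U\Sigma U^{T}=\mathrm{diag}(D_\alpha),\qquad \det U=1,\qquad U_{\alpha\beta}=0\ \text{ if }|\beta|>|\alpha|.
\end{equation}
Starting from the data of the factors, one can compute all the $D_\alpha$, and multiply a given vector by $U$ or by $U^{-1}$, in $O(N\min\{\log^2N,\,1+n^2/d\})$ operations. The implied constant is absolute, and $\Sigma$ may be singular.
\end{theorem}

\subsubsection*{The problem in one variable}

Let $\nu$ be a finite positive measure on $\R$ with moments up to order $2m$. Define monic polynomials $p_0,\dots,p_m$, with $\deg p_j=j$, by the Gram--Schmidt process, and put $h_j=\int p_j^2\,d\nu$. If a first index $R$ with $h_R=0$ is reached, continue with $p_j=t^{j-R}p_R$, which vanishes $\nu$-almost everywhere. In either case the $p_j$ are mutually orthogonal, and we call them the orthogonal polynomials of $\nu$. Let $P$ be the unit lower triangular matrix whose rows are their coefficients.

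The next lemma is essentially known: see \cite{BGY} for fast Hankel algorithms and \cite{DHR,BSS} for fast changes of basis. We give the details because we start from moments and allow singular cases.

\begin{lemma}\label{lem:one}
Let $m\ge1$. From the moments of $\nu$ up to order $2m$, one can compute $h_0,\dots,h_m$, and multiply a given vector by $P$ or $P^{-1}$, in $O(m\log^2(m+1))$ operations.
\end{lemma}

\begin{proof}
A convolution of length $m$ costs $O(m\log(m+1))$. So do multiplication by a Toeplitz matrix of size $m$ and the solution of a unit triangular Toeplitz system.

Put $g_j(i)=\int t^ip_j\,d\nu$, with $p_{-1}=0$ and $h_{-1}=1$. As long as $h_j>0$, we have $p_{j+1}=(t-a_j)p_j-b_jp_{j-1}$, where
\begin{equation}\label{eq:ab}
h_j=g_j(j),\qquad b_j=\frac{h_j}{h_{j-1}},\qquad a_j=\frac{g_j(j+1)}{h_j}-\frac{g_{j-1}(j)}{h_{j-1}}.
\end{equation}
Consider the following task $(j,u)$. The input is $h_{j-1}$, together with $g_j(i)$ and $g_{j-1}(i)$ for $j\le i<j+2u$. The output is $a_l,b_l,h_l$ for $j\le l<j+u$, together with the product $T$ of the corresponding $2\times2$ recurrence matrices. Thus $T$ takes $(p_j,p_{j-1})$ to $(p_{j+u},p_{j+u-1})$, and its entries have degree at most $u$.

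For $u=1$ use \eqref{eq:ab}. Otherwise split $u=u_1+u_2$ into nearly equal parts and solve $(j,u_1)$. Convolving the resulting matrix with the input gives $g_{j+u_1}(i)$ and $g_{j+u_1-1}(i)$ for $j+u_1\le i<j+u_1+2u_2$, and uses only input indices below $j+2u$. Now solve $(j+u_1,u_2)$ and multiply the two matrices. The work outside the two recursive calls is $O(u\log u)$, so $(0,m)$ costs $O(m\log^2(m+1))$. Stop if some $h_R=0$ is met, and otherwise put $R=m$.

We now know the recurrence for $p_0,\dots,p_R$, and $b_l>0$ for $l<R$. By \cite[Theorem 1]{BSS}, for any three-term recurrence with non-zero $b_l$, conversion in either direction between $p_0,\dots,p_R$ and the monomials costs $O(m\log^2(m+1))$. The transposed maps have the same cost, by the transposition principle \cite[Theorem 13.20]{BCS}. This handles the leading $(R+1)\times(R+1)$ block $P_{11}$ of $P$ and its inverse. It also gives the coefficients of $p_R$, and hence $h_R$. If $R<m$, the later $h_j$ vanish and the later rows of $P$ are shifts of the row of $p_R$. Then $P=\left(\begin{smallmatrix}P_{11}&0\\P_{21}&P_{22}\end{smallmatrix}\right)$ with $P_{21}$ and $P_{22}$ Toeplitz, and block substitution completes the proof.
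\end{proof}

\subsubsection*{The orthogonal basis}

We first treat a single polar factor. The basis below is the classical one in the isotropic case \cite{DX}, and its extension to other weights follows the construction described by Koornwinder \cite{K}. We label it by the same multi-indices as the monomials, so that the sweeps can work in place.

Write $\alpha_r=2q_r+\eps_r$ with $\eps_r\in\{0,1\}$, and put
\begin{equation}
\rho_r=k_1^2+\dots+k_r^2,\qquad \ell_r=\eps_1+\alpha_2+\dots+\alpha_r,\qquad \ell=\ell_d .
\end{equation}
We call $q_1$ the radial label and $\lambda=(\eps_1,\alpha_2,\dots,\alpha_d)$ the angular label, of weight $\ell$. Thus $|\alpha|=\ell+2q_1$.

For $r\ge2$, let $\pi_q$ be the orthogonal polynomials of the law of $z_r$ multiplied by $(1-z)^{\ell_{r-1}}z^{\eps_r}$. They depend on $r$, $\ell_{r-1}$ and $\eps_r$. Denote the squared norm of $\pi_{q_r}$ for this measure by $\eta_r(\ell_{r-1},\alpha_r)$. Similarly, let $p_j^{(\ell)}$ be the orthogonal polynomials of the law of $t$ multiplied by $t^\ell$, with squared norms $h_j^{(\ell)}$. Define
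\begin{equation}\label{eq:basis}
A_1=k_1^{\eps_1},\qquad
A_r=A_{r-1}\,k_r^{\eps_r}\,\rho_r^{q_r}\,\pi_{q_r}(k_r^2/\rho_r),\qquad
Q_\alpha=A_d\;p^{(\ell)}_{q_1}(\rho_d).
\end{equation}
Then $A_r$ is a homogeneous polynomial of degree $\ell_r$ in $k_1,\dots,k_r$. It depends only on the labels $\eps_1,\alpha_2,\dots,\alpha_r$. The polynomial $Q_\alpha$ has degree $|\alpha|$.

\begin{lemma}\label{lem:orth}
For $|\alpha|,|\alpha'|\le n$ we have $\int Q_\alpha Q_{\alpha'}\,d\mu=\delta_{\alpha\alpha'}D_\alpha$, where
\begin{equation}\label{eq:D}
D_\alpha=\kappa_\lambda\,h^{(\ell)}_{q_1},\qquad \kappa_\lambda=\prod_{r=2}^d\eta_r(\ell_{r-1},\alpha_r).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:polar} and homogeneity,
\begin{equation}
A_r(\theta_r)=A_{r-1}(\theta_{r-1})\cdot\sigma_r^{\eps_r}\cdot(1-z_r)^{\ell_{r-1}/2}z_r^{\eps_r/2}\pi_{q_r}(z_r),
\end{equation}
and the three factors are independent. Let primes refer to $\alpha'$. We have $\E[A_1A_1']=\delta_{\eps_1\eps_1'}$. In $\E[A_r(\theta_r)A_r'(\theta_r)]$, the first factor averages to zero, by induction, unless all the earlier angular labels agree. The second averages to zero unless $\eps_r=\eps_r'$. When both conditions hold, $\pi_{q_r}$ and $\pi_{q_r'}$ belong to the same family, and the third factor gives $\delta_{q_rq_r'}\eta_r(\ell_{r-1},\alpha_r)$. Hence
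\begin{equation}\label{eq:angular}
\E[A_d(\theta_d)A'_d(\theta_d)]=\delta_{\lambda\lambda'}\kappa_\lambda .
\end{equation}
Finally, $Q_\alpha(k)=A_d(\theta_d)\,t^{\ell/2}p^{(\ell)}_{q_1}(t)$, and $t$ is independent of $\theta_d$. For $\lambda=\lambda'$ the average over $t$ is $\delta_{q_1q_1'}h^{(\ell)}_{q_1}$.
\end{proof}

Define $U$ by $(Uy)_\alpha=Y(Q_\alpha)$. By \eqref{eq:isometry} and Lemma~\ref{lem:orth}, $U\Sigma U^T=\mathrm{diag}(D_\alpha)$. Also $U_{\alpha\beta}=0$ for $|\beta|>|\alpha|$. We next factorise $U$, so that it never has to be written down.

\subsubsection*{From one coordinate to the next}

Consider the intermediate polynomials
\begin{equation}
B^r_\alpha=\rho_r^{q_1}\,A_r\prod_{i>r}k_i^{\alpha_i},\qquad 1\le r\le d .
\end{equation}
Since $B^1_\alpha=k^\alpha$, the array $Y(B^1_\alpha)$ is $y$. For $r=2,\dots,d$, the $r$th \emph{angular sweep} replaces $Y(B^{r-1}_\alpha)$ by $Y(B^r_\alpha)$.

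To carry it out, divide the multi-indices into \emph{fibres}. A fibre is obtained by fixing $\eps_1$, $\eps_r$, the $\alpha_i$ with $i\ne1,r$, and the sum $m=q_1+q_r$. Its members are labelled by $q=q_r=0,\dots,m$. They all have the same order, so the condition $|\alpha|\le n$ never cuts a fibre. The polynomial
\begin{equation}
F=A_{r-1}\,k_r^{\eps_r}\,\rho_r^m\prod_{i>r}k_i^{\alpha_i}
\end{equation}
and the family $\pi_q$ are common to the whole fibre. With $z=k_r^2/\rho_r$ we have $\rho_{r-1}=(1-z)\rho_r$, and therefore
\begin{equation}
B^{r-1}_\alpha=F\,z^q(1-z)^{m-q},\qquad B^r_\alpha=F\,\pi_q(z).
\end{equation}
On each fibre, the sweep is thus a change of basis among polynomials of degree at most $m$ in one variable.

Let $w_q=Y(Fz^q(1-z)^{m-q})$ be the current entries. Expanding $z^q\,(z+(1-z))^{m-q}$ gives
\begin{equation}\label{eq:toeplitz}
\frac{Y(Fz^q)}{(m-q)!}=\sum_{p=q}^m\frac1{(p-q)!}\,\frac{w_p}{(m-p)!}.
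\end{equation}
This is a unit triangular Toeplitz map, conjugated by a diagonal matrix. The matrix $P$ of Lemma~\ref{lem:one} then takes the $Y(Fz^q)$ to the $Y(F\pi_q)$. The moments it needs are
\begin{equation}\label{eq:mixed}
\E\big[(1-z_r)^{a}z_r^{b}\big],\qquad a+b\le n,
\end{equation}
because $\ell_{r-1}+\eps_r+2m\le n$.

The last sweep is \emph{radial}. Its fibres are obtained by fixing $\lambda$, and are labelled by $q_1=0,\dots,m$, where $m$ is the largest value allowed by $|\alpha|\le n$. It replaces $Y(A_d\rho_d^{q_1})$ by $Y(A_d\,p_{q_1}^{(\ell)}(\rho_d))$. This is again the map of Lemma~\ref{lem:one}, now with the moments $s_\ell,\dots,s_{\ell+2m}$.

For a product of polar covariance functions, $\mu$ is a product measure. We take $Q_\alpha$ and $D_\alpha$ to be the products of \eqref{eq:basis} and \eqref{eq:D} over the groups, and we perform the sweeps group by group. The labels of the other groups are held fixed on each fibre, where they contribute a common polynomial factor. A radial fibre may now be shorter, but it is still an initial segment $q_1=0,\dots,m$, on which the lower triangular map $P$ is defined.

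On every fibre we have applied only unit triangular matrices. Hence $\det U=1$, and $U^{-1}$ is obtained by undoing the sweeps in reverse order.

\subsubsection*{Counting the operations}

Assign the radial sweep of each group to its first coordinate. There is then exactly one sweep for each coordinate $i$, and along each of its fibres $\lfloor\alpha_i/2\rfloor$ runs through $0,\dots,m$. A fibre with $m=0$ is left untouched and costs nothing. By Lemma~\ref{lem:one} and \eqref{eq:toeplitz}, any other fibre costs
\begin{equation}
O\big(m\log^2(m+1)\big)=O\Big(\sum_{q=0}^m\log^2(1+q)\Big)
\end{equation}
in either direction. All the sweeps together therefore cost $O(\Phi)$, where
\begin{equation}
\Phi=\sum_{|\alpha|\le n}\ \sum_{i=1}^d\log^2\big(1+\lfloor\alpha_i/2\rfloor\big).
\end{equation}
We bound $\Phi$ in two ways. First, $\prod_i(1+\alpha_i)$ counts the multi-indices $\beta\le\alpha$, so
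\begin{equation}\label{eq:box}
\sum_i\log(1+\alpha_i)\le\log N .
\end{equation}
Squaring gives $\Phi\le N\log^2N$. Second, $\log^2(1+\lfloor a/2\rfloor)\le\lfloor a/2\rfloor\le\binom a2$. The sum $\sum_{|\alpha|\le n}\binom{\alpha_i}2$ is the coefficient of $x^n$ in $x^2/(1-x)^{d+3}$. Hence
\begin{equation}
\Phi\le d\binom{d+n}{d+2}=N\,\frac{d\,n(n-1)}{(d+1)(d+2)}\le\frac{Nn^2}d .
\end{equation}

Each table \eqref{eq:mixed} follows from the data by $O(n^2)$ subtractions, and there are at most $d-1$ tables. Their total cost is $O(N)$. This is clear if $d=1$ or $n=1$, and otherwise $N\ge\binom d2\binom n2\ge(d-1)n^2/4$.

\subsubsection*{The variances}

It remains to compute the $D_\alpha$. Every $\eta_r$ and $h_j^{(\ell)}$ in \eqref{eq:D} is either a known moment or an output of Lemma~\ref{lem:one} in one of the sweeps. To avoid multiplying $d$ factors for each $\alpha$, we tabulate within each group the positive numbers
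\begin{equation}
\tau_r(\ell)=\prod_{i>r}\E(1-z_i)^\ell,\qquad \ell\le n,
\end{equation}
at total cost $O(dn)=O(N)$. If $\lambda=(\eps_1,0,\dots,0)$, then $\kappa_\lambda=\tau_1(\eps_1)$. Otherwise let $r\ge2$ be the last position with $\alpha_r\neq0$. Let $\lambda'$ be obtained by setting this entry to zero, and put $\ell'=\ell-\alpha_r$. Then
\begin{equation}
\kappa_\lambda=\kappa_{\lambda'}\;\eta_r(\ell',\alpha_r)\,\frac{\tau_r(\ell)}{\tau_{r-1}(\ell')}.
\end{equation}
Each variance of a single group thus costs $O(1)$. A group whose labels all vanish contributes the factor $1$. With several groups, $D_\alpha$ therefore follows by one multiplication from the variance in which the last non-zero group is set to zero. All the variances cost $O(N)$ in addition to the sweeps, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Summary}

The variables $\xi=Uy$ are independent, with $\xi_\alpha\sim\mathcal N(0,D_\alpha)$. Since $U$ is invertible and block triangular, the $\xi_\alpha$ and the $y_\alpha$ up to any given order determine each other. To sample the Taylor coefficients, one draws $N$ independent Gaussian numbers and applies $U^{-1}$. When $\Sigma$ is non-singular, the density is given by
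\begin{equation}
\log\mathcal P(y)=-\frac12\sum_{|\alpha|\le n}\Big[\frac{\xi_\alpha^2}{D_\alpha}+\log(2\pi D_\alpha)\Big].
\end{equation}
Both tasks have the cost \eqref{eq:cost}, together with $N$ square roots or logarithms.

In the isotropic case the angular factors are explicit. The monic orthogonal polynomial of degree $q$ for the law $\mathrm{Beta}(b,a)$ is a Jacobi polynomial, with squared norm $q!\,(a)_q(b)_q/[(a+b)_{2q}(a+b+q-1)_q]$. With $a=a_r=\ell_{r-1}+\frac{r-1}2$ and $b=\eps_r+\frac12$, the product in \eqref{eq:D} telescopes to give
\begin{equation}
D_\alpha=\frac{h_{q_1}^{(\ell)}}{2^\ell(d/2)_\ell}\ \prod_{r=2}^d\frac{\alpha_r!\,(a_r)_{q_r}}{(a_r+\eps_r+q_r-\frac12)_{q_r}} .
\end{equation}
This takes the place of the conditional variance $\prod_r\alpha_r!$ in \cite{BM}. The covariance function enters only through $h^{(\ell)}_{q_1}$.

\section{When do the Cartesian coefficients decouple?}\label{sec:rigid}

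The matrix $U$ mixes coefficients of the same order, which the method of \cite{BM} does not do. We now show that this is necessary outside the separable case. In this section $C$ is any stationary covariance function of class $C^{2n}$ with $C(0)=1$. We write $S_r$ for the covariance matrix of the coefficients of order $r$, conditional on all lower orders, and $e_i$ for the coordinate vectors.

\begin{theorem}\label{thm:rigid}
Let $d\ge2$ and let $\Sigma$ be non-singular. The following are equivalent:
\begin{enumerate}
\item[(a)] $S_{n-1}$ and $S_n$ are diagonal;
\item[(b)] $S_0,\dots,S_n$ are all diagonal;
\item[(c)] $C(x)=\prod_{i=1}^dC(x_ie_i)+o(|x|^{2n})$ as $x\to0$.
\end{enumerate}
If $C$ is isotropic, they hold if and only if $C(x)=e^{-|x|^2/2L^2}+o(|x|^{2n})$ for some $L>0$.
\end{theorem}

\subsubsection*{An identity between three consecutive orders}

Let $P_\alpha$ be $k^\alpha$ minus its projection in $L^2(\mu)$ onto the polynomials of lower degree. By \eqref{eq:isometry}, $S_r(\alpha,\beta)=\int P_\alpha P_\beta\,d\mu$ for $|\alpha|=|\beta|=r$. Since $\mu$ is symmetric, $P_\alpha$ has the parity of $|\alpha|$.

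Let $|\alpha|=|\beta|=r$ with $1\le r\le n-1$, and expand $k_iP_\alpha$ in this basis. Its component of order $r+1$ is $P_{\alpha+e_i}$. Its component of order $r$ vanishes by parity, and those of order below $r-1$ vanish by orthogonality. For $|\gamma|=r-1$, its inner product with $P_\gamma$ is $S_r(\alpha,\gamma+e_i)$. With $G=S_{r-1}^{-1}$, it follows that
\begin{equation}
\int k_ik_jP_\alpha P_\beta\,d\mu=S_{r+1}(\alpha+e_i,\beta+e_j)+\sum_{\gamma,\delta}S_r(\alpha,\gamma+e_i)\,G(\gamma,\delta)\,S_r(\delta+e_j,\beta).
\end{equation}
The left side is symmetric in $i$ and $j$. For $i\ne j$ define
\begin{equation}
K(\alpha,\beta)=G(\alpha-e_i,\beta-e_j)-G(\alpha-e_j,\beta-e_i),
\end{equation}
where terms with a negative index are zero. Then
\begin{equation}\label{eq:comm}
(S_rKS_r)(\alpha,\beta)=S_{r+1}(\alpha+e_j,\beta+e_i)-S_{r+1}(\alpha+e_i,\beta+e_j).
\end{equation}
This is one of the standard commutativity conditions for orthogonal polynomials in several variables \cite{DX}. We use it to pass from higher orders to lower ones.

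\subsubsection*{Proof by downward induction}

\emph{(a) implies (b).} Suppose that $S_{r+1}$ and $S_r$ are diagonal. By \eqref{eq:comm}, $K(\alpha,\beta)=0$ unless $\alpha_i-\beta_i=\pm1$. Introduce the polynomial $\Gamma(u,v)=\sum G(\gamma,\delta)u^\gamma v^\delta$, for which
\begin{equation}\label{eq:gen}
\sum K(\alpha,\beta)\,u^\alpha v^\beta=(u_iv_j-u_jv_i)\,\Gamma(u,v).
\end{equation}
Give the monomial $u^\gamma v^\delta$ the charge $\gamma_i-\delta_i$. The left side of \eqref{eq:gen} contains only the charges $\pm1$. Let $c$ be the largest charge that occurs in $\Gamma$, and let $\Gamma_c$ be the corresponding part. The part of the right side with charge $c+1$ is $u_iv_j\Gamma_c\neq0$, so $c\le0$. In the same way, the smallest charge in $\Gamma$ is at least $0$.

Thus $G(\gamma,\delta)\ne0$ implies $\gamma_i=\delta_i$. Since $d\ge2$, this argument applies to every $i$. Hence $G$ is diagonal, and so is $S_{r-1}$. Taking $r=n-1,\dots,1$ proves (b). The converse is trivial.

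\emph{(b) implies (c).} Write $V_\alpha=\int P_\alpha^2\,d\mu>0$. For $|\gamma|\le n-2$, take $\alpha=\gamma+e_i$ and $\beta=\gamma+e_j$ in \eqref{eq:comm}. This gives
\begin{equation}
V_{\gamma+e_i}V_{\gamma+e_j}/V_\gamma=V_{\gamma+e_i+e_j}.
\end{equation}
So the ratio $V_\alpha/V_{\alpha-e_i}$ is unchanged when any $\alpha_j$ with $j\ne i$ is lowered, and it is a function $\omega_i(\alpha_i)$ of $\alpha_i$ alone. The expansion of $k_iP_\alpha$ becomes
\begin{equation}
k_iP_\alpha=P_{\alpha+e_i}+\omega_i(\alpha_i)P_{\alpha-e_i}\qquad(|\alpha|\le n-1),
\end{equation}
where the last term is absent if $\alpha_i=0$. Start from $P_0=1$ and $V_0=1$. By induction, $P_{me_i}$ depends only on $k_i$, and
\begin{equation}
P_\alpha=\prod_iP_{\alpha_ie_i},\qquad V_\alpha=\prod_iV_{\alpha_ie_i}.
\end{equation}
The basis $P_\alpha$ therefore has the same Gram matrix under $\mu$ as under the product of the marginals of $\mu$. These two measures then have the same moments up to order $2n$, which by Taylor's theorem is equivalent to (c).

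\emph{(c) implies (b).} This is the known direction \cite{HLP,BATU,DD}. We may replace $\mu$ by the product of its marginals without changing $\Sigma$. The $P_\alpha$ are then products of one-variable orthogonal polynomials, and are mutually orthogonal.

\emph{The isotropic case.} Write the Taylor polynomial of $C$ as $\varphi(|x|^2)$. Condition (c) implies $\varphi(u+v)=\varphi(u)\varphi(v)$ up to total degree $n$. The terms linear in $v$ show that $\varphi(u)=e^{\varphi'(0)u}$ up to degree $n$, and $\varphi'(0)<0$ because $\Sigma$ is non-singular. Conversely, such a $\varphi$ satisfies (c). \qed

\medskip
It matters that the two orders are consecutive. The covariance function $\frac12(1+e^{-|x|^2/2})$ describes a square exponential field plus an independent constant. Its matrices $S_r$ are diagonal for every odd $r$, but (c) already fails for $n=2$.

\section{Applications}\label{sec:apps}

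\subsection{Random landscapes with a general power spectrum}

To generate a potential around a special point, one prescribes its coefficients up to some order $r$. For example, one may fix the value, a vanishing gradient and a chosen Hessian. (If $\Sigma$ is singular, the prescribed values must lie in the support of their distribution.) Pad these values with zeros and apply $U$, which gives the $\xi_\alpha$ with $|\alpha|\le r$. Draw the remaining $\xi_\alpha$ independently and apply $U^{-1}$. The result is an exact sample from the conditional distribution, at the cost \eqref{eq:cost}. Setting the remaining $\xi_\alpha$ to zero instead gives the conditional mean.

The only input that depends on the model is $s_0,\dots,s_n$:
\begin{equation}
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l}
\text{covariance function}&s_j\\ \hline
\sum_iw_i\,e^{-|x|^2/2L_i^2}&2^j(d/2)_j\sum_iw_iL_i^{-2j}\\
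(1+|x|^2/2L^2)^{-a}&2^j(d/2)_j\,(a)_j\,L^{-2j}\\
\text{Mat\'ern, }d\mu\propto(1+L^2|k|^2)^{-\nu-d/2}dk,\ \nu>n&(d/2)_j\,L^{-2j}/(\nu-j)_j\\
\text{random waves, }|k|=1/L&L^{-2j}
\end{array}
\end{equation}
The last row is a singular case, in which $D_\alpha=0$ whenever $q_1\ge1$.

The inflationary models of \cite{BM2} reach $d=100$ and $n=5$, where $N=96{,}560{,}646$. Here no fibre has more than three entries. In a non-trivial fibre of the sweep for coordinate $i$, at least half of the entries have $\alpha_i\ge2$. The hundred sweeps together therefore process at most $200\binom{103}{3}<3.6\times10^7$ entries, which is fewer than the number of coefficients, for any isotropic spectrum.

\subsection{Model selection across covariance functions}

The angular sweeps are the same for all isotropic $C$, so they need to be applied to the data only once. They produce the vectors $v_\lambda=\big(Y(A_d\rho_d^j)\big)_{0\le j\le(n-\ell)/2}$. By \eqref{eq:angular} these are independent, with covariance $\kappa_\lambda H_\ell$, where $(H_\ell)_{ij}=s_{\ell+i+j}$. Let $d_\ell$ be the number of angular labels of weight $\ell$, and put $W_\ell=\sum v_\lambda v_\lambda^T/\kappa_\lambda$, summed over those labels. The sweeps have determinant one, so for non-singular $\Sigma$
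\begin{equation}
\log\mathcal P(y\,|\,C)=-\frac12\sum_{\ell=0}^n\Big[\mathrm{tr}\big(H_\ell^{-1}W_\ell\big)+d_\ell\log\det H_\ell\Big]+\text{const},
\end{equation}
where the constant does not depend on $C$. With $s_j=(-\Delta)^jC(0)$, this holds for any value of $C(0)$.

Forming the $W_\ell$ costs $O(Nn)$. After that, each candidate covariance function costs $O(n^4)$ by ordinary linear algebra, whatever the dimension. One can therefore compare whole families of kernels, as well as hyperparameters within one family.

\subsection{Several expansion points}

The angular sweeps also apply to the Taylor coefficients of an isotropic field at $M$ arbitrary points $x_1,\dots,x_M$. For fixed $M$ and $n$, the joint distribution can be sampled in $O(N)$ operations as $d\to\infty$. The same holds for evaluating its density, when there is one. We assume that the radial derivatives of $C$ up to order $2n$ are given at zero and at the pairwise distances. For gradient data, inference with cost linear in $d$ was obtained in \cite{RGH}.

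To prove the claim, translate $x_1$ to the origin. Use rotations in the planes $(i,i+1)$ to bring all the points into the span of the first $M-1$ axes. Each plane is used at most $M-1$ times. Each rotation changes only the $O(N/d)$ coefficients with $\alpha_i+\alpha_{i+1}>0$, at cost $O(1)$ each, so this step and its inverse cost $O(N)$.

Next apply the angular sweeps in the remaining, transverse, coordinates, again at cost $O(N)$. Up to signs, this gives the variables $\partial_\parallel^\beta\Delta_\perp^jA^\lambda(\partial_\perp)f(x_a)$, where $A^\lambda$ is the transverse angular polynomial with label $\lambda$. Under $\mu$, the direction of $k_\perp$ is uniform and independent of $(k_\parallel,|k_\perp|)$. By \eqref{eq:angular}, the covariance of two such variables is
\begin{equation}
\delta_{\lambda\lambda'}\,\kappa_\lambda\,(-1)^{|\beta'|+\ell}\;\partial_\parallel^{\beta+\beta'}\Delta_\perp^{\ell+j+j'}C(x_a-x_{a'}).
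\end{equation}
The covariance matrix is thus block diagonal. Each block is a multiple of one of $n+1$ matrices, whose sizes are bounded in terms of $M$ and $n$. Their entries follow from the given derivatives in $O(1)$ operations, by the chain rule and the radial form of $\Delta_\perp$. Factorising these matrices and applying the factors costs $O(N)$, as claimed.

\section{Conclusions}\label{sec:concl}

The Taylor coefficients of any sufficiently smooth isotropic GRF can be made independent, order by order, in $O(N\log^2N)$ operations, and in $O(N)$ operations when $d\ge n^2$. This supplies the extension left open in \cite{BM}, including the case of sums of isotropic Gaussians. The original form of the simplification, in which the Cartesian coefficients themselves decouple, holds exactly for covariance functions that are separable to the relevant order. This can be tested on two consecutive orders.

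Some limitations remain. Our bounds count exact arithmetic operations. Moment matrices are ill-conditioned at high order, and we have not analysed the precision needed when $n$ is large. Theorem~\ref{thm:main} does not cover arbitrary anisotropic spectra or noisy observations. Finally, the constant in the bound for several points grows quickly with $M$ and $n$, and it would be useful to reduce it.

\end{document}
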